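\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Error Formula for the\\
Randomized Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akhtiamov, Ghane and Hassibi gave an asymptotic formula for the mean squared
error of the Randomized Singular Value Decomposition (RSVD), with or without a
polynomial filter. We derive it from a single integration by parts, without
comparison or concentration inequalities. The argument bounds the relative error
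of the formula explicitly, for every matrix, filter and sketch size $k$. The bound
is $O(1/k)$ for fixed power law and bilevel spectra. We also show that the
original statement, which assumes only $k\to\infty$, is false: near a large
spectral gap the formula can be off by a factor of two. Finally, we prove a
corrected form with no assumption on the spectrum: the true error always lies
between the values of the formula at $k+2$ and $k-2$.
\end{abstract}

\section{Introduction}

The RSVD \cite{HMT} approximates a matrix by projecting it onto the span of $k$
random combinations of its columns. Its classical guarantees are designed for the
worst input. Akhtiamov, Ghane and Hassibi \cite{AGH} ask instead for the error on
a given input, and express it through a scalar equation in the singular values.
Their derivation passes through a min-max problem, Gordon's comparison theorem,
the Hanson--Wright inequality and the solution of an auxiliary saddle point
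problem.

In this note we use only the fact that rotating two rows of a Gaussian matrix
preserves its law. Differentiating this invariance gives an exact expression for
the difference between the error and the formula, and Cauchy--Schwarz bounds it.
Section~\ref{sec:approach} contains the whole proof. The theorems of \cite{AGH}
cannot be proved exactly as printed, since they have counterexamples
(Proposition~\ref{prop:counter}). We therefore prove finite-size statements that
hold for all inputs. They give the asymptotic formula unless the squared filtered
singular values drop by a factor of order at least $k$ between positions $k/2$
and $2k$.

\section{Preliminaries}

\subsection{Randomized SVD}

Let $A\in\bbR^{n\times d}$ have rank $m$ and compact SVD $A=U\Sigma V^T$, with
$\Sigma=\diag(\sigma_1,\dots,\sigma_m)$. A \emph{filter} is a real polynomial
$\chi$, acting by $\chi(A)=U\chi(\Sigma)V^T$. The algorithm has two steps:
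\begin{itemize}
\item Draw a standard Gaussian matrix $\Omega\in\bbR^{d\times k}$.
\item Project the columns of $A$ orthogonally onto the range of $\chi(A)\Omega$,
and call the result $\hat A$.
\end{itemize}
The plain RSVD is the case $\chi(x)=x$. We write
\[
\Err=\E\|A-\hat A\|_F^2,\qquad \lambda_j=\chi(\sigma_j)^2 .
\]
Throughout, $1\le k<m$ and all $\lambda_j>0$. Remark~\ref{rem:zeros} explains why
this loses nothing. For real $0<s<m$, define $\theta_s>0$ and $\Theta(s)$ by
\begin{equation}\label{eq:theta}
\sum_{j=1}^m\frac{\theta_s\lambda_j}{1+\theta_s\lambda_j}=s,
\qquad
\Theta(s)=\sum_{j=1}^m\frac{\sigma_j^2}{1+\theta_s\lambda_j}.
\end{equation}
Set $\theta_s=0$ for $s\le0$ and $\theta_s=\infty$ for $s\ge m$. The number
$\Theta(k)$ is the prediction of \cite[Theorem 3]{AGH}. When $\chi(x)=x$ and
$0<s<m$ we have $\Theta(s)=s/\theta_s$. In that case $\Theta(k)$ solves
$\sum_j\sigma_j^2/(\Theta+k\sigma_j^2)=1$, so it is also the prediction of
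\cite[Theorem 2]{AGH}.

\subsection{Related Works}

Worst-case bounds for the RSVD go back to Halko, Martinsson and Tropp \cite{HMT}.
Witten and Cand\`es \cite{WC} studied their sharpness in the operator norm, and
Epperly and Webber \cite{EW} found the exact worst case in the Frobenius norm.
Both papers use a two-level spectrum whose gap tends to infinity, and we take our
counterexample from this family. The statement that concerns us is the following.

\begin{claim}[Theorems 2 and 3 in \cite{AGH}]\label{claim}
Along any sequence of inputs with $k\to\infty$, one has $\Err\sim\Theta(k)$,
meaning that $\Err/\Theta(k)\to1$.
\end{claim}

The closest earlier result is due to Derezi\'nski, Liang, Liao and Mahoney
\cite{DLLM}, who obtained the same approximation for the expected residual
projection. They allow sub-Gaussian sketches, assume
$\sum_j\lambda_j=\rho k\max_j\lambda_j$ for a fixed $\rho>1$, and get relative
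error $O(k^{-1/2})$. Their proof combines rank-one updates, a high-probability
event and the Hanson--Wright inequality. Related approximations are proved by
random matrix methods in \cite{LPJBT} for sketched pseudoinverses and in
\cite{CM} for ridge regression.

The present treatment differs from these in three respects:
\begin{enumerate}
\item \textbf{No concentration step.} We never show that a random quantity is
close to its mean. The one random denominator in the main proof has a
deterministic lower bound.
\item \textbf{All spectra and sizes.} Our bounds have explicit constants and
assume nothing about stable rank, conditioning or aspect ratio. They cover power
laws of bounded stable rank, to which \cite{DLLM} does not apply.
\item \textbf{A faster rate.} For Gaussian sketches in the setting of
\cite{DLLM}, the relative error improves to $O(1/k)$.
\end{enumerate}

Two techniques are borrowed. Differentiating a group invariance is a standard
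source of identities in random matrix theory; see, for example, Pastur and
Vasilchuk \cite{PV}. What we add is the choice of rotations and test function in
Lemma~\ref{lem:identity}. Also, the proof of Theorem~\ref{thm:shift} deletes one
row to relate the expected projection to the RSVD error at size $k-1$. That idea
is due to Derezi\'nski and Rebrova \cite{DR}.

\section{Main Results}

One number controls the accuracy of the formula.

\begin{definition}[Sensitivity]\label{def:eta}
With $q_j=1/(1+\theta_k\lambda_j)$, let
\[
v=\sum_{j=1}^m q_j(1-q_j),\qquad q_*=\max_j q_j,\qquad \eta=\frac{q_*}{v}.
\]
\end{definition}

The name reflects the fact that $1/v$ is the derivative of $\log\theta_s$ at
$s=k$.

\subsection{Main Theorems}

\begin{theorem}[Error formula]\label{thm:main}
For every matrix, filter and sketch size,
\[
|\Err-\Theta(k)|\le(2\eta+16\eta^2)\,\Err .
\]
In particular, $\Err\sim\Theta(k)$ along every sequence with $\eta\to0$.
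\end{theorem}

The next result remains informative when $\eta$ is large. It is proved in the
Appendix and is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Shifted formula]\label{thm:shift}
For every matrix, filter and sketch size,
\[
\Theta(k+2)\le\Err\le\Theta(k-2).
\]
For the plain RSVD the upper bound improves to $\Err\le\Theta(k-1)$.
\end{theorem}

\begin{remark}\label{rem:zeros}
If $\chi(\sigma_j)=0$, the $j$th left singular vector is orthogonal to the
sketch. It contributes exactly $\sigma_j^2$ to both the error and the prediction,
and it affects no other term. Both theorems therefore extend to such filters,
with $\theta_s$ and $\eta$ computed from the nonzero $\lambda_j$. The equation
for $\theta_k$ has a solution precisely when more than $k$ of the $\lambda_j$ are
nonzero, so we cover every case in which Claim~\ref{claim} is defined.
\end{remark}

\subsection{Implications}

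Only a steep drop in the spectrum can keep $\eta$ from tending to zero.

\begin{proposition}\label{prop:eta}
If the indices are ordered so that $\lambda_1\ge\dots\ge\lambda_m$, then
\[
\eta\le\frac4k\cdot\frac{\lambda_{\lceil k/2\rceil}}{\lambda_{\min(2k,m)}} .
\]
\end{proposition}

At such a drop the formula can really fail.

\begin{proposition}\label{prop:counter}
Let $\chi(x)=x$ and fix integers $2\le\ell<k<m$. Let $\sigma_j^2=L$ for
$j\le k-\ell$ and $\sigma_j^2=1$ for the other $j$. As $L\to\infty$,
\[
\Err\to(m-k)\frac{k-1}{\ell-1},\qquad
\Theta(k)\to(m-k)\frac{k}{\ell},\qquad
\eta\to\frac1\ell .
\]
Consequently, if $\ell$ is fixed, $m=2k\to\infty$ and $L=L_k$ grows fast enough,
then $\Err/\Theta(k)\to\ell/(\ell-1)$. Thus Claim~\ref{claim} is false without a
further hypothesis.
\end{proposition}

The formula does hold for the two ensembles studied in \cite{AGH}, and in the
setting of \cite{DLLM}.

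\begin{corollary}\label{cor}
In each of the following cases $\Err=(1+O(1/k))\,\Theta(k)$ as $k\to\infty$,
uniformly in $m>k$.
\begin{itemize}
\item \textbf{(Bounded conditioning).} The ratio $\max_j\lambda_j/\min_j\lambda_j$
is bounded. This includes bilevel spectra with fixed levels, a fixed filter and
arbitrary multiplicities.
\item \textbf{(Power law).} $\sigma_j=j^{-\alpha}$, with $\alpha>0$ and
$\chi\ne0$ fixed.
\item \textbf{(Large stable rank).} $\sum_j\lambda_j\ge\rho k\max_j\lambda_j$,
with $\rho>1$ fixed.
\end{itemize}
\end{corollary}

\begin{remark}
Along the sequence in Proposition~\ref{prop:counter}, both $\eta$ and
$|\Err-\Theta(k)|/\Err$ tend to $1/\ell$. Hence the term $2\eta$ in
Theorem~\ref{thm:main} is optimal up to a factor of two, and the condition
$\eta\to0$ cannot be relaxed to $\eta\le c$ for any $c>0$. The example also shows
where the argument of \cite{AGH} needs a hypothesis. Lemma~5 there replaces a
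chi-squared variable by its mean $k$ in the equation for $\theta_s$, whereas here
a unit change in $s$ already changes $\theta_s$ by a constant factor.
\end{remark}

\section{Our Approach}\label{sec:approach}

\subsection{An exact identity}

Put $D=\chi(\Sigma)$ and $G=V^T\Omega$, a standard Gaussian $m\times k$ matrix.
Let $P$ be the orthogonal projector onto the range of $DG$, which has dimension
$k$ almost surely, and let $R=I-P$. Then $A-\hat A=UR\Sigma V^T$, so
\begin{equation}\label{eq:reduce}
\Err=\sum_{i=1}^m\sigma_i^2\,\E R_{ii}.
\end{equation}
Fix $0<s<m$; Theorem~\ref{thm:main} uses only $s=k$. Define
\[
q_j=\frac1{1+\theta_s\lambda_j},\qquad p_j=1-q_j=\theta_s\lambda_jq_j,\qquad
Q=\diag(q_j),\qquad b=\sum_jp_jR_{jj}.
\]
Since $\tr P=k$ and $\sum_jp_j=s$, we have
\begin{equation}\label{eq:balance}
\sum_jq_jP_{jj}=k-\sum_jp_j(1-R_{jj})=b+k-s .
\end{equation}
We want to compare $\E R_{ii}$ with $q_i$. Rotating row $i$ of $G$ against the
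other rows will produce the product $b\,(R_{ii}-q_i)$. Dividing by $b$
\emph{before} differentiating spares us from proving that $b$ concentrates.

\begin{lemma}\label{lem:identity}
Fix $i$, and let $u=Re_i$ and $w=R(q_iI-Q)u$. Then
\begin{equation}\label{eq:identity}
q_i-\E R_{ii}=\E\left[\frac{(k-s)p_iR_{ii}+w^Tu}{b}
+2\,\frac{p_i\|PQu\|^2-q_i\,w^T(I-Q)u}{b^2}\right].
\end{equation}
\end{lemma}

\begin{proof}
For each $j$ let $X_j=p_iq_j\,e_ie_j^T-q_ip_j\,e_je_i^T$, so that $X_i=0$. The
matrix
\[
K_j=D^{-1}X_jD=\theta_sq_iq_jD_{ii}D_{jj}\,(e_ie_j^T-e_je_i^T)
\]
is skew-symmetric. Hence $Y=e^{tX_j}DG=De^{tK_j}G$ has the same law for all $t$.
Let $\partial_j$ denote the derivative at $t=0$ along this flow. Differentiating
$P=Y(Y^TY)^{-1}Y^T$ gives
\begin{equation}\label{eq:dP}
\partial_jP=RX_jP+PX_j^TR .
\end{equation}
On the compact manifold of rank-$k$ orthogonal projectors we have
$b\ge\min_jp_j>0$, so $P_{ij}/b$ is smooth there. We may therefore differentiate
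its expectation, which gives $\E\,\partial_j(P_{ij}/b)=0$. Sum over $j$, noting
that $P_{ij}=-u_j$ for $j\ne i$ and that $\partial_i=0$:
\begin{equation}\label{eq:ibp}
\E\Big[\frac1b\sum_j\partial_jP_{ij}+\frac1{b^2}\sum_ju_j\,\partial_jb\Big]=0 .
\end{equation}
It remains to evaluate the two sums. The $(i,j)$ entry of \eqref{eq:dP} is
\[
\partial_jP_{ij}=p_iq_jR_{ii}P_{jj}-q_ip_jP_{ii}R_{jj}+(q_i-q_j)u_j^2 .
\]
By \eqref{eq:balance}, the identity $p_iR_{ii}-q_iP_{ii}=R_{ii}-q_i$, and $Ru=u$,
\begin{equation}\label{eq:first}
\sum_j\partial_jP_{ij}=b\,(R_{ii}-q_i)+(k-s)p_iR_{ii}+w^Tu .
\end{equation}
Next, \eqref{eq:balance} and \eqref{eq:dP} give
$\partial_jb=\tr(Q\,\partial_jP)=2\tr(PQRX_j)$. Moreover,
\[
\sum_ju_jX_j=p_i\,e_iu^TQ-q_i(I-Q)ue_i^T,\qquad RQPe_i=RQ(e_i-u)=w .
\]
Therefore
\begin{equation}\label{eq:second}
\sum_ju_j\,\partial_jb=2p_i\|PQu\|^2-2q_i\,w^T(I-Q)u .
\end{equation}
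Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:ibp} proves
the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $s=k$. By \eqref{eq:balance}, every realization satisfies
\[
2b=\sum_j(q_jP_{jj}+p_jR_{jj})\ge\sum_jp_jq_j(P_{jj}+R_{jj})=v .
\]
The matrices $Q$ and $q_iI-Q$ have operator norm at most $q_*$, so $\|PQu\|$ and
$\|w\|$ are at most $q_*\|u\|$. Also $\|u\|^2=R_{ii}$. By Cauchy--Schwarz, the two
numerators in \eqref{eq:identity} are at most $q_*R_{ii}$ and $2q_*^2R_{ii}$ in
absolute value. Hence
\[
|q_i-\E R_{ii}|\le\Big(\frac{2q_*}{v}+\frac{16q_*^2}{v^2}\Big)\E R_{ii}
=(2\eta+16\eta^2)\,\E R_{ii}.
\]
Multiply by $\sigma_i^2$, sum over $i$, and use \eqref{eq:reduce}.
\end{proof}

\section{Conclusion and Future Work}

Rotation invariance alone yields the RSVD error formula for all filters, with
relative error $O(\eta)$ as $\eta\to0$. The condition $\eta\to0$ cannot be
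dropped, but we do not claim that it is necessary for each individual sequence.
It would be interesting to characterize exactly the sequences for which
Claim~\ref{claim} holds, and to decide whether both shifts in
Theorem~\ref{thm:shift} can be reduced to one.

\section{Appendix}

\subsection{Technical Lemmata and Proof of Theorem \ref{thm:shift}}

The lemmata below hold for any invertible diagonal $D$, with
$\lambda_j=D_{jj}^2$.

\begin{lemma}\label{lem:dual}
$R$ has the law of the orthogonal projector onto the range of $D^{-1}H$, where
$H$ is a standard Gaussian $m\times(m-k)$ matrix.
\end{lemma}

\begin{proof}
The range of $R$ is $D^{-1}\ker G^T$. Both $\ker G^T$ and the range of $H$ are
uniformly distributed subspaces of dimension $m-k$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $k\ge2$, then $\sum_i\lambda_i\,\E R_{ii}\le(k-1)/\theta_{k-1}$.
\end{lemma}

\begin{proof}
Take $s=k-1$ in \eqref{eq:identity}, multiply by $p_i/q_i=\theta_s\lambda_i$, and
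sum over $i$. The left side becomes $k-1-\theta_{k-1}\sum_i\lambda_i\E R_{ii}$,
so it suffices to show that the right side is nonnegative. The first numerator in
\eqref{eq:identity} equals $u^T(I-Q)u\ge0$, and $p_i\|PQu\|^2\ge0$. Since
$w=RQPe_i$ and $RP=0$, the remaining terms add up to $2/b^2$ times
\[
-\sum_ip_i\,e_i^TPQR(I-Q)Re_i=-\tr\big[R(I-Q)PQR(I-Q)\big]
=\tr\big[(RQPQR)(I-Q)\big].
\]
This is the trace of a product of two positive semidefinite matrices, so it is
nonnegative.
\end{proof}

\begin{lemma}\label{lem:entry}
For every $i$, $\E R_{ii}\le1/(1+\theta_{k-2}\lambda_i)$.
\end{lemma}

\begin{proof}
The bound is trivial for $k\le2$, so let $k\ge3$. Let $g^T$ be row $i$ of $G$,
let $W$ be $DG$ with row $i$ deleted, and let $S=W^TW$. Since $m-1\ge k$, the
matrix $S$ is invertible almost surely. By the Sherman--Morrison formula,
\[
R_{ii}=1-\lambda_i\,g^T(S+\lambda_igg^T)^{-1}g=\frac{Z}{Z+\lambda_i},
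\qquad Z=\frac1{g^TS^{-1}g}.
\]
The matrix $S$ is independent of $g$, and its law is invariant under orthogonal
conjugation. Hence
\[
\E Z=\E\|g\|^{-2}\cdot\E\frac1{(S^{-1})_{kk}}
=\frac1{k-2}\,\E\frac1{(S^{-1})_{kk}} .
\]
Now $1/(S^{-1})_{kk}$ is the squared distance from the last column of $W$ to the
span of the others. Restoring row $i$ can only increase this squared distance.
Its mean then becomes $\sum_j\lambda_j\E R'_{jj}$, where $R'$ is the residual
projector of the first $k-1$ columns of $DG$. Lemma~\ref{lem:trace}, applied with
$k-1$ columns, bounds this mean by $(k-2)/\theta_{k-2}$. Thus
$\E Z\le1/\theta_{k-2}$. Since $z\mapsto z/(z+\lambda_i)$ is increasing and
concave, Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
The upper bounds follow from \eqref{eq:reduce} and Lemmata \ref{lem:trace} and
\ref{lem:entry}; for $k=1$ they say only that $\Err\le\|A\|_F^2$. The lower bound
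is trivial if $k+2\ge m$. Otherwise, Lemma~\ref{lem:dual} shows that $P$ is
distributed as the residual projector for the weights $1/\lambda_j$ and sketch
size $m-k$. For these weights, the solution of \eqref{eq:theta} at level $m-s$ is
$1/\theta_s$. Lemma~\ref{lem:entry} therefore gives
\[
\E P_{ii}\le\frac1{1+(\theta_{k+2}\lambda_i)^{-1}},\qquad\text{that is,}\qquad
\E R_{ii}\ge\frac1{1+\theta_{k+2}\lambda_i}.
\]
Now apply \eqref{eq:reduce}.
\end{proof}

\subsection{Propositions}

From here on $s=k$, so that $\sum_jp_j=k$.

\begin{proof}[Proof of Proposition \ref{prop:eta}]
Let $h=\lceil k/2\rceil$ and $t=\min(2k,m)$. The $q_j$ are nondecreasing and
$\sum_{j\ge h}p_j\ge k-(h-1)\ge k/2$, so $v\ge kq_h/2$. If $t=m$, then $q_*=q_t$.
If $t=2k$, then $2kp_t\le k$, so $q_t\ge1/2$. In both cases $q_*\le2q_t$.
Finally, $q_t/q_h=(1+\theta_k\lambda_h)/(1+\theta_k\lambda_t)\le\lambda_h/\lambda_t$.
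\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The limit of $\Err$ is the worst-case value found in \cite{EW}; we include a
derivation. Let $r=k-\ell$. Split the matrix $H$ of Lemma~\ref{lem:dual} into its
first $r$ rows $H_1$ and its other $m-r$ rows $H_2$. Since $D=\Sigma$,
\[
\Err=\E\tr(DRD)
=\E\tr\big[(H_1^TH_1+H_2^TH_2)(L^{-1}H_1^TH_1+H_2^TH_2)^{-1}\big].
\]
The two blocks are independent, $\E H_1^TH_1=rI$, and the inverse Wishart mean is
$\E(H_2^TH_2)^{-1}=I/((m-r)-(m-k)-1)=I/(\ell-1)$. By monotone convergence,
\[
\Err\to(m-k)\Big(1+\frac r{\ell-1}\Big)=(m-k)\frac{k-1}{\ell-1}.
\]
The equation for $\theta=\theta_k$ reads
\[
r\,\frac{\theta L}{1+\theta L}+(m-r)\frac{\theta}{1+\theta}=k .
\]
Its first term is less than $r$, which forces $\theta>\ell/(m-k)$. Hence
$\theta L\to\infty$, the first term tends to $r$, and $\theta\to\ell/(m-k)$. This
gives the limit of $\Theta(k)=k/\theta$. Furthermore $q_1\to0$,
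$q_*=q_m\to(m-k)/(m-r)>0$ and $(m-r)p_m\to\ell$. Therefore
$1/\eta=rp_1q_1/q_m+(m-r)p_m\to\ell$.

For the last assertion, choose $L_k$ so large that $\Err/\Theta(k)$ and $\eta$
are within $1/k$ of their limits.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

By Theorem~\ref{thm:main}, it suffices to check that $\eta=O(1/k)$.

\textbf{Bounded conditioning.} This is immediate from Proposition~\ref{prop:eta}.

\textbf{Power law.} Write $\chi(x)=x^\nu(c+O(x))$ near zero, with $c\ne0$. Only
finitely many of the numbers $\chi(j^{-\alpha})^2$ vanish, and the others lie
within constant factors of $j^{-2\alpha\nu}$. This remains true, uniformly in
$m$, after the zeros are deleted and the rest are sorted. The ratio in
Proposition~\ref{prop:eta} is therefore bounded.

\textbf{Large stable rank.} Let $\lambda_1$ be the largest weight, so that $q_1$
is the smallest $q_j$. Then
$k=\sum_j\theta_k\lambda_jq_j\ge q_1\theta_k\,\rho k\lambda_1=\rho kp_1$. Hence
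$q_1\ge1-1/\rho$ and $v\ge kq_1$, which gives $\eta\le\rho/((\rho-1)k)$. \qed

\end{document}
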